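\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Number of Descriptors Needed for Gossip\\ in Open Multi-Agent Systems on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pairwise gossip among $n$ agents that are replaced at random times. With all-to-all interactions, two \emph{descriptors} obeying an affine differential equation are known to give the expected disagreement exactly. We determine how far this reduction extends to interactions on a fixed connected graph. On every such graph with $n\ge3$, for almost every choice of gossip rates and all but finitely many replacement rates, an exact affine description needs $n(n+1)/2$ descriptors, as many as the full covariance matrix. A dimension independent of $n$ is recovered if an additive error $\eps$ is allowed at all times. For i.i.d.\ values of unit variance and agents that call uniformly chosen neighbors at a common rate, the number of descriptors needed in the worst case over graphs and replacement rates is $\big(\frac{3}{2\pi^2}+o(1)\big)\log^2(1/\eps)$. For arbitrary gossip rates, the worst case is $\Theta(1/\eps)$.
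\end{abstract}

\section{Introduction}

A multi-agent system whose members keep being replaced does not reach consensus, so one studies instead how its level of disagreement evolves. Monnoyer de Galland, Martin, Gerencs\'er and Hendrickx \cite{source}, following \cite{HM}, do so with \emph{descriptors}: functions of the state whose expectations obey a closed affine differential equation. For all-to-all gossip with replacements, the squared mean and the mean of squares suffice, however large the system is.

The conclusion of \cite{source} proposes to extend the method to interactions on a graph. It identifies the choice of descriptors as the difficulty, and suggests five of them for complete bipartite graphs. One can always use all $n(n+1)/2$ second moments of the state, but the interest of the method lies in a dimension that does not grow with $n$. We ask here how many descriptors are really needed.

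\subsection{Contribution}

We consider systems of fixed size on connected graphs, with the i.i.d.\ initial values of \cite{source}.

We first show that, in general, no exact reduction exists. For every connected graph with $n\ge3$, almost all gossip rates and all but finitely many replacement rates, the expected disagreement contains $n(n+1)/2$ distinct exponentials (Theorem~\ref{thm:generic}). Thus an arbitrarily small change of the all-to-all rates can raise the number of descriptors from $2$ to $n(n+1)/2$. Theorem~\ref{thm:explicit} gives explicit examples. It also shows that the five descriptors suggested in \cite{source} are optimal when the two parts have different sizes, both at least two.

We then allow an additive error $\eps$, uniformly in time. When agents call uniformly chosen neighbors, Theorem~\ref{thm:approx} shows that $\big(\frac3{2\pi^2}+o(1)\big)\log^2(1/\eps)$ descriptors always suffice, and constructs graphs that need this many. The constant becomes $1/\pi^2$ for regular graphs, and $1/(2\pi^2)$ for a fixed replacement rate. With arbitrary gossip rates, the worst case is $\Theta(1/\eps)$ (Theorem~\ref{thm:weighted}).

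All lower bounds concern the single curve of expected disagreement. They therefore apply to any descriptors, quadratic or not, that evolve according to a time-invariant affine equation.

\subsection{Other works on gossip and reduced models}

Randomized gossip and its second moments are analyzed in \cite{Boyd,AL}. Reductions are known on particular graphs. For instance, \cite{ANS} follows one quadratic potential per distance on the cycle, as we also do in Appendix~\ref{app:examples}. For open systems, \cite{MH} bounds the error of averaging algorithms from below, and \cite{VH} bounds the disagreement on graphs sampled from graphons. Model reduction for deterministic networks is surveyed in \cite{CST}, and controllability for generic edge weights is studied in \cite{GR}. We know of no earlier lower bound on the number of descriptors for gossip.

Our approximate results use the theory of exponential sums, see \cite{BH}. Gaussian quadrature is applied to this problem in \cite{Koyama}, and nodes whose logarithmic density decreases linearly are discussed in \cite{TNW}. The sharp law for a pure power $t^{-\beta}$ on $[1,\infty)$ is proved in \cite[Theorem~3.2]{Sharp}. Hence the passage from a power law to a squared logarithm, with its constant, is not new, although we prove the versions that we need. What is new in Theorem~\ref{thm:approx} is to find which power laws govern open gossip on all graphs, and graphs that attain them simultaneously.

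\section{System description and preliminaries}

\subsection{Evolution of the system}

Let $G$ be a connected undirected graph on $\{1,\dots,n\}$, $n\ge2$, possibly with loops. Vertex $i$ hosts an agent with value $x_i(t)\in\R$. The initial values and those of newcomers are i.i.d.\ with mean $0$ and variance $1$. Independent Poisson clocks trigger two types of events.
\begin{enumerate}
\item[(a)] \emph{Gossip.} On each edge $\{i,j\}$ with $i\ne j$, at rate $w_{ij}>0$, both values become $(x_i+x_j)/2$. We set $w_{ij}=0$ for all other pairs.
\item[(b)] \emph{Replacement.} At each vertex, at rate $r>0$, a newcomer takes the place of the agent.
\end{enumerate}
In \emph{uniform gossip}, every agent calls a uniformly chosen neighbor at rate $1$, so that $w_{ij}=1/\deg i+1/\deg j$. Here $\deg i$ is the number of neighbors of $i$, and a loop makes $i$ its own neighbor. The complete graph with all loops gives the system of \cite[Section~4.1]{source}, with $r=\lambda_r/\lambda_g$.

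\subsection{Counting descriptors}

Let $\bar x=\frac1n\sum_ix_i$ and $\overline{x^2}=\frac1n\sum_ix_i^2$. The disagreement is $\Delta(x)=\overline{x^2}-\bar x^2$, and we write
\[
y(t)=\E\Delta(x(t)),\qquad m(t)=\E\,\overline{x^2}(t).
\]
A \emph{model of dimension $d$} is a function $\hat y=c^\top z+c_0$, where $z(t)\in\R^d$ is a solution of $\dot z=Az+b$. For $\eps\ge0$, let $d_\eps$ be the least dimension of a model with $\sup_{t\ge0}|y(t)-\hat y(t)|\le\eps$. The model may depend on the graph and on all rates. The next lemma explains why $d_\eps$ counts descriptors. As in \cite{source}, $x^+$ is the state after an event of a given type, at a random edge or vertex.

\begin{lemma}\label{lem:desc}
(i) Let $f:\R^n\to\R_+^d$ have $f(x(0))$ integrable, and let $\Delta$ be an affine function of $f$. If
\begin{equation}\label{eq:closure}
\E\big(f(x^+)\mid x,\omega\big)=A_\omega f(x)+b_\omega,\qquad \omega\in\{\mathrm{Gos},\mathrm{Rep}\},
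\end{equation}
then $d\ge d_0$ for every $r>0$.

(ii) If $d=d_\eps\ge1$, there are nonnegative quadratic polynomials $f_1=\Delta,f_2,\dots,f_d$ and a solution $z$ of an affine equation in $\R^d$ such that $|\E f_k(x(t))-z_k(t)|\le\eps$ for all $k$ and $t$.
\end{lemma}

\subsection{Evolution of the second moments}

We equip the symmetric $n\times n$ matrices with $\langle M,M'\rangle=\tr(MM')$. Let $J$ be the all-ones matrix, let $Q_{ij}=\frac12(e_i-e_j)(e_i-e_j)^\top$, and let $L=2\sum_{i<j}w_{ij}Q_{ij}$ be the Laplacian. We denote by $\cP M$ the diagonal part of $M$, and define
\begin{gather*}
\cG M=\sum_{i<j}w_{ij}\big(M-(I-Q_{ij})M(I-Q_{ij})\big),\\
\cH=\cG+r(2-\cP),\qquad \cL M=\tfrac14(LM+ML).
\end{gather*}
These operators are self-adjoint. In coordinates, with $i\ne j$ in \eqref{eq:off},
\begin{align}
(\cG M)_{ii}&=\tfrac14\sum_jw_{ij}(3M_{ii}-M_{jj}-2M_{ij}),\label{eq:diag}\\
(\cG M)_{ij}&=\tfrac14w_{ij}(2M_{ij}-M_{ii}-M_{jj})\nonumber\\
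&\quad+\tfrac12\sum_{k\ne i,j}\big[w_{ik}(M_{ij}-M_{kj})+w_{jk}(M_{ij}-M_{ik})\big].\label{eq:off}
\end{align}
Let $M_s$ be the projection of a matrix $M$ on the eigenspace of $\cH$ for the eigenvalue $s$. We let $\mu$ be the probability measure with mass $\|I_s\|^2/n$ at $s$, and set $d\nu(s)=(1-r/s)\,d\mu(s)$.

\begin{lemma}\label{lem:moments}
There holds $\cL\preceq\cG\preceq2\cL$ and $\cG+r\preceq\cH\preceq\cG+2r$. In particular, $\ker\cG=\R J$ and $0\le\nu\le\mu$. For constants $y_\infty$ and $m_\infty\ge0$,
\begin{align}
y(t)&=y_\infty+\frac1n\sum_s\Big(2-\frac1n-\frac sr\Big)\Big(2-\frac sr\Big)\Big(1-\frac rs\Big)\|J_s\|^2e^{-st},\label{eq:y}\\
m(t)&=m_\infty+\int e^{-st}d\nu(s).\label{eq:m}
\end{align}
Moreover, $0\le m-y\le1/n$. If $m$ is uniformly within $\eps/2$ of a constant plus a combination of $k$ real exponentials, then $d_\eps\le k+1$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

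\section{General bounds on the number of descriptors}

\subsection{Exact descriptions}

Let $\cS$ be a space of symmetric matrices that contains $J$ and is invariant under $\cG$ and $\cP$. One can take all symmetric matrices, or those invariant under a group of symmetries of the rates. Define the positive definite matrix $K$ by
\[
(Ku)_i=\sum_jw_{ij}(3u_i-u_j),
\]
so that $\cP\cG\diag(u)=\frac14\diag(Ku)$. We use two conditions, neither of which involves $r$.

\begin{assumption}\label{as:K}
No eigenvector $u$ of $K$ with $\diag(u)\in\cS$ satisfies $\sum_iu_i=0$.
\end{assumption}

\begin{assumption}\label{as:G}
No eigenvector of $\cG$ in $\cS$ has a zero diagonal.
\end{assumption}

\begin{proposition}\label{prop:exact}
There holds $d_0\le\dim\cS$. Under Assumptions~\ref{as:K} and~\ref{as:G}, $d_0=\dim\cS$ for all but finitely many $r>0$.
\end{proposition}

The proof, in Appendix~\ref{app:exact}, lets $r$ vary. Assumption~\ref{as:K} forces a mode that is always absent from \eqref{eq:y} to have an eigenvalue $2r+\theta$ with $\theta$ constant. Assumption~\ref{as:G} excludes such eigenvalues.

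\subsection{Approximate descriptions}

For nodes $0<p_1<\dots<p_k$, we define
\[
B(s)=\prod_{i}\frac{s-p_i}{s+p_i},\qquad B_j=\prod_{i\ne j}\frac{|p_j-p_i|}{p_j+p_i}.
\]
These products control both bounds on $d_\eps$. The three results below are proved in Appendix~\ref{app:approx}.

\begin{proposition}\label{prop:upper}
For every finite positive measure $\tilde\nu$ on $[a,b]\subset(0,\infty)$, the function $\int e^{-st}d\tilde\nu(s)$ can be approximated uniformly on $t\ge0$ by a combination of $k+1$ real exponentials, with error at most $(2+\log(b/a))\int B^2d\tilde\nu$.
\end{proposition}

\begin{proposition}\label{prop:lower}
Suppose that $p_{j+1}/p_j\ge e^h$ for all $j$, with $0<h\le1$. Let $\eta=h/(12k)$ and $U_j=(p_j,p_je^\eta)$. If
\[
\nu(U_j)B_j^2>100k^4(\eps+1/n)\quad\text{for all }j,
\]
then $d_\eps\ge k-1$.
\end{proposition}

One construction of nodes serves for both. Let $\Lambda$ be large and such that $3\Lambda^2/(2\pi^2)$ is an integer, and set
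\[
V(u)=\max(u,-u/2),\qquad \beta(u)=\pi^{-2}\max(\Lambda-V(u),0).
\]
We cut $[-2\Lambda,\Lambda]$ into cells on each of which $\beta$ has integral $1$, call their endpoints $u_j$, and set $p_j=e^{u_j}$. Every cell has length at least $1/\Lambda$. Up to $O(1)$, there are $\Lambda^2/\pi^2$ negative and $\Lambda^2/(2\pi^2)$ positive endpoints.

\begin{lemma}\label{lem:nodes}
There are absolute constants $c,C>0$ such that $B_j^2\ge c\,e^{V(u_j)-\Lambda}$ for all $j$, and
\[
\prod_{j:\,|u_j-u|\le\log\Lambda}\Big(\frac{e^u-p_j}{e^u+p_j}\Big)^2\le\Lambda^Ce^{V(u)-\Lambda}\qquad\text{for }u\in[-2\Lambda,\Lambda].
\]
\end{lemma}

\section{Applications}

\subsection{Exact descriptors}

We begin with generic rates on an arbitrary graph.

\begin{theorem}\label{thm:generic}
Let $G$ be connected with $n\ge3$. For all positive edge rates outside the zero set of a nonzero polynomial, there holds $d_0=n(n+1)/2$ for all but finitely many $r>0$.
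\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:exact} to the space of all symmetric matrices. For a vertex $v$, we also use the condition
\[
(\mathrm C_v):\quad\text{no eigenvector of $L$ vanishes at $v$.}
\]
A self-adjoint operator has no eigenvector orthogonal to a given subspace if and only if the images of that subspace under its powers span the whole space. Each of the three conditions thus says that a matrix with entries polynomial in $w$ has full rank. It holds generically as soon as it holds for one $w$, possibly with zero entries. We may therefore suppose that $G$ is a tree.

We argue by induction. Start from a tree with generic positive rates, and attach a leaf $n+1$ to a vertex $p$ with rate $\eta>0$. If a condition failed for all $\eta$, we could take offending unit eigenvectors and pass to a convergent subsequence as $\eta\to0$. We show that the limit would be zero.

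\emph{Condition $(\mathrm C_v)$.} We grow the tree from the single vertex $v$. An eigenvector vanishing at $v$ is not constant, so its entries sum to zero. The limit $(u,\alpha)\in\R^n\times\R$ satisfies $Lu=\theta u$ and $u_v=0$. Hence $u=0$ by induction, and $\alpha=-\sum_iu_i=0$.

\emph{Assumption~\ref{as:K}.} We grow the tree from a path on three vertices, for which the assumption holds with rates $1$ and $3/2$ (Appendix~\ref{app:explicit}). The limit $(u,\alpha)$ has zero sum and satisfies $Ku=\theta u$ and $\theta\alpha=0$. Since $K$ is invertible, $u=0$ or $\alpha=0$. In the first case $\alpha=0$ by the zero sum, and in the second $u=0$ by induction.

\emph{Assumption~\ref{as:G}.} It holds for a single vertex. If $M$ is an eigenvector with zero diagonal, then \eqref{eq:diag} at the leaf gives $M_{p,n+1}=0$ for every $\eta>0$. The limit thus has the form
\[
\begin{pmatrix}M'&u\\u^\top&0\end{pmatrix},\qquad \cP M'=0,\quad u_p=0.
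\]
By \eqref{eq:diag} and \eqref{eq:off}, $\cG M'=\theta M'$ and $Lu=2\theta u$ on the smaller tree. Hence $M'=0$ by induction, and $u=0$ by $(\mathrm C_p)$.
\end{proof}

A quadratic number of descriptors is also needed on simple graphs with uniform gossip. The next result follows from Proposition~\ref{prop:exact}, whose assumptions are checked in Appendix~\ref{app:explicit}.

\begin{theorem}\label{thm:explicit}
For uniform gossip with $n\ge3$ and all but finitely many $r>0$, there holds
\begin{enumerate}
\item[(i)] $d_0=\lfloor(n+1)^2/4\rfloor$ on the path;
\item[(ii)] $d_0=n(n+1)/2$ on the path with a loop at one end, if $n\not\equiv2\pmod4$;
\item[(iii)] $d_0=5$ on the complete bipartite graph with parts of sizes $2\le a<b$.
\end{enumerate}
\end{theorem}

Relation \eqref{eq:closure} does not involve $r$. By Lemma~\ref{lem:desc}(i), the exceptional replacement rates therefore play no role for descriptors in the sense of \cite{source}.

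\begin{corollary}
For the graphs and gossip rates of Theorems~\ref{thm:generic} and~\ref{thm:explicit}, every family of descriptors as in Lemma~\ref{lem:desc}(i) has at least the stated number of members.
\end{corollary}

\subsection{Approximate descriptors}

Although $\nu$ can have quadratically many atoms, under uniform gossip little of its mass lies at very slow or very fast rates. Let $\nu'$ be $\nu$ without its atom at the smallest eigenvalue of $\cH$.

\begin{lemma}\label{lem:tails}
For uniform gossip on any connected graph, and all $r,a>0$,
\[
\nu'((0,a])\le80\sqrt a,\qquad \nu'([a,\infty))\le1/a.
\]
\end{lemma}

Both exponents are attained, and the examples can be combined. In the next lemma we allow $r=0$ and disconnected graphs, for which $\mu$ is still defined.

\begin{lemma}\label{lem:examples}
Consider uniform gossip.
\begin{enumerate}
\item[(i)] On the cycle with $r=0$, $\mu$ converges weakly as $n\to\infty$ to a measure whose density is asymptotic to $1/(2\pi\sqrt s)$ as $s\to0$.
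\item[(ii)] Fix $r\ge0$. For every sufficiently large $s$, there are complete bipartite graphs on $n$ vertices for which $\mu$ converges weakly, as $n\to\infty$, to a measure with mass at least $1/(4s)$ at $s$.
\item[(iii)] Adding an edge changes $\int e^{-st}d\mu(s)$ by at most $8t/n$.
\end{enumerate}
\end{lemma}

These two lemmas are proved in Appendix~\ref{app:spectrum}.

\begin{theorem}\label{thm:approx}
Consider uniform gossip on connected graphs $G$ of any size, and let $\ell=\log(1/\eps)$. As $\eps\to0$,
\begin{align}
\sup_{G,\;r>0}d_\eps&=\frac{3}{2\pi^2}\ell^2+O(\ell\log\ell),\label{eq:all}\\
\sup_{G\text{ regular},\;r>0}d_\eps&=\frac{1}{\pi^2}\ell^2+O(\ell\log\ell),\label{eq:reg}\\
\sup_Gd_\eps&=\frac{1}{2\pi^2}\ell^2+O_r(\ell\log\ell)\quad\text{for each fixed }r>0.\label{eq:fixed}
\end{align}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Take $\Lambda=\ell+(C+3)\log\ell+O(1)$, with $C$ from Lemma~\ref{lem:nodes}. Let $\tilde\nu$ be the restriction of $\nu'$ to $[e^{-2\Lambda},e^\Lambda]$. By Lemma~\ref{lem:tails}, the discarded mass is at most $81e^{-\Lambda}$. The same lemma shows that each unit interval of $\log s$ contributes $O(1)$ to $\int e^{V(\log s)}d\tilde\nu(s)$. Lemma~\ref{lem:nodes} thus gives
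\[
\int B^2d\tilde\nu=O(\Lambda^{C+1}e^{-\Lambda}),
\]
and the error in Proposition~\ref{prop:upper} is $O(\Lambda^{C+2}e^{-\Lambda})=o(\eps)$. We restore the atom removed from $\nu$ with one more exponential. Lemma~\ref{lem:moments} then bounds $d_\eps$ by the number of nodes plus three, as required for \eqref{eq:all}.

This argument only needs the $u_j$ within distance $\log\Lambda$ of the logarithmic support of $\tilde\nu$. Since $\nu$ is supported on $[r,\infty)$, we obtain the bound in \eqref{eq:fixed}. On a regular graph $L\preceq4I$, so $\nu$ is supported on $[r,2r+4]$. If $r\le1$, this lies in $(0,6]$. If $r>1$, a change of time unit moves it into $[1,6]$, where the integral of $e^V$ is at most $6$. In both cases the nodes with $u_j\le\log(6\Lambda)$ suffice, which gives the bound in \eqref{eq:reg}.

\emph{Lower bounds.} Take $\Lambda=\ell-14\log\ell+O(1)$, and keep the nodes with $|u_j|\ge u_*$ for a large constant $u_*$. This removes $O(\Lambda)$ nodes and can only increase the remaining $B_j$. Let $k$ be the number kept, and define $\eta$ and $U_j$ as in Proposition~\ref{prop:lower} with $h=1/\Lambda$.

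We take one cycle and, for each positive $u_j$, one complete bipartite graph from Lemma~\ref{lem:examples}(ii) with $s\in U_j$. We give each of them $N$ vertices and join them in a chain by single edges. Set first $r=0$ and let $N\to\infty$. By Lemma~\ref{lem:examples} and the continuity theorem for Laplace transforms, $\mu$ converges weakly to the average of the limits of the components. This average gives each $U_j$ a mass at least $c'\eta\,e^{-V(u_j)}/(k+1)$, for a constant $c'>0$.

The $U_j$ are open, and $\mu$ is weakly continuous in $r$ on a fixed graph. We can thus choose $N\ge1/\eps$, and then $r>0$ small, so that $\nu(U_j)$ is at least half of this bound for every $j$. As $k=O(\Lambda^2)$, Lemma~\ref{lem:nodes} yields, for small $\eps$,
\[
\nu(U_j)B_j^2\ge c''\Lambda^{-5}e^{-\Lambda}>200k^4\eps.
\]
Proposition~\ref{prop:lower} gives $d_\eps\ge k-1$, which proves \eqref{eq:all}.

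For \eqref{eq:reg}, we use only the cycle and the negative $u_j$. For \eqref{eq:fixed}, we keep the given $r$ throughout and use only the bipartite graphs and the positive $u_j$. Then $u_*$ depends on $r$, and we take it above $\log(2r)$ so that $\nu(U_j)\ge\mu(U_j)/2$.
\end{proof}

Thus slow diffusion on the cycle accounts for two thirds of the worst-case dimension, and agents that receive many calls account for the remaining third. Without the uniform choice of neighbors, the answer changes in order.

\begin{theorem}\label{thm:weighted}
The supremum of $d_\eps$ over connected graphs, positive edge rates and $r>0$ is $\Theta(1/\eps)$ as $\eps\to0$. The lower bound holds on paths.
\end{theorem}

\begin{proof}
Split $\nu$ into $\lceil2/\eps\rceil$ consecutive pieces of equal mass, dividing atoms if necessary, and move each piece to its left endpoint. Since $e^{-st}$ is monotone in $s$, the errors telescope to at most $\eps/2$. Lemma~\ref{lem:moments} gives the upper bound.

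For the lower bound, let $k=\lfloor1/(100\eps)\rfloor$, $s_j=T^{-j}$ and $\psi_j(t)=s_j(1-s_jt)e^{-s_jt}$ for $1\le j\le k$. Each $\psi_j$ has integral $0$ and $L^1$ norm $2/e<1$, and its Laplace transform at $s_j$ is $1/4$. By the zero integral and the continuity of translations in $L^1$, we can fix $T$ so large that $\|\psi_i*\psi_j\|_1<1/(400k^2)$ for $i\ne j$.

Take $N\ge1/\eps$ disjoint edges of rate $s_j$ for each $j$. For $r=0$, $\mu$ has mass $1/(2k)$ at each $s_j$. We join these edges into a path by edges of very small rate, and take $r>0$ very small. By continuity and \eqref{eq:m},
\[
\iint m(t+\tau)\psi_j(t)\psi_j(\tau)\,dt\,d\tau\ge\frac1{40k}.
\]
A model $\hat y$ within $\eps$ of $y$ is within $2\eps$ of $m$, and is bounded by $2$. The matrix with entries $\iint\hat y(t+\tau)\psi_i(t)\psi_j(\tau)\,dt\,d\tau$ thus has diagonal entries at least $1/(200k)$, and other entries below $1/(200k^2)$ in absolute value. Its rank is therefore $k$. The shifts of a model of dimension $d$ span a space of dimension at most $d+1$ (Appendix~\ref{app:prelim}), so $d\ge k-1$.
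\end{proof}

\section{Conclusions}

The exact two-dimensional description of \cite{source} depends on the special structure of the all-to-all rates. On any connected graph with at least three vertices, generic rates require as many descriptors as there are second moments. A dimension independent of the size does survive in approximate form, and for uniform gossip we have found its worst-case value to leading order.

Our upper bounds on $d_\eps$ concern absolute errors along the trajectory that starts from i.i.d.\ values. We have not treated nonlinear differential equations or systems of varying size. It also remains open whether $d_0=n(n+1)/2$ for uniform gossip on almost all graphs.

\appendix

\section{Descriptors and second moments}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:desc}}

(i) Write \eqref{eq:closure} as a linear relation for $\tilde f=(f,1)$, with matrices $\tilde A_\omega$, and let $\lambda_\omega$ be the total rate of type $\omega$. Conditioning on the Poisson number of events gives
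\[
\E\tilde f(x(t))=\exp\Big(t\sum_\omega\lambda_\omega(\tilde A_\omega-I)\Big)\E\tilde f(x(0)).
\]
Hence $y$ is a model of dimension $d$.

(ii) For a model $\hat y$ of dimension $d$, let $W$ be the span of the constant $1$ and of the shifts $\hat y(\cdot+\tau)$, $\tau\ge0$. Each shift is an affine function of $z$, so $\dim W\le d+1$. Choose a basis of $W$ made of $1$ and shifts $\hat y(\cdot+\tau_k)$, with $\tau_1=0$. The space $W$ is finite-dimensional and invariant under shifts, hence under differentiation. The chosen shifts therefore solve an affine equation. It follows that $\dim W-1$ is the least dimension of $\hat y$ as a model.

Apply this to an optimal model, and set $f_k(x)=\E(\Delta(x(\tau_k))\mid x(0)=x)$. These are nonnegative quadratic polynomials, and $\E f_k(x(t))=y(t+\tau_k)$ by the Markov property. This is within $\eps$ of $\hat y(t+\tau_k)$. \qed

In particular, a constant plus $d$ distinct decaying exponentials with nonzero coefficients has least dimension $d$, by the Vandermonde determinant.

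\subsection{Proof of Lemma~\ref{lem:moments}}

For an orthogonal projection $Q$,
\[
\langle M,M-(I-Q)M(I-Q)\rangle=2\|QM\|^2-\|QMQ\|^2,
\]
which lies between $\|QM\|^2$ and $2\|QM\|^2$. Since $\sum_{i<j}w_{ij}\|Q_{ij}M\|^2=\langle M,\cL M\rangle$, we obtain $\cL\preceq\cG\preceq2\cL$. The bounds on $\cH$ follow from $0\preceq\cP\preceq1$.

Let $\Sigma=\E xx^\top$. A gossip maps $x$ to $(I-Q_{ij})x$. A replacement at $i$ erases row and column $i$ of $\Sigma$ and puts $1$ at their intersection. Thus $\dot\Sigma=-\cH\Sigma+rI$ with $\Sigma(0)=I$, and
\[
\Sigma(t)=r\cH^{-1}I+e^{-t\cH}(1-r\cH^{-1})I.
\]
Taking the inner product with $I/n$ gives \eqref{eq:m}, and also $m\le1$. Since $\cH J=2rJ-rI$, we have $I_s=(2-s/r)J_s$. The inner product with $(I-J/n)/n$ then gives \eqref{eq:y}.

Finally, $\delta=m-y=\langle J,\Sigma\rangle/n^2\ge0$ satisfies
\[
\dot\delta=-2r\delta+\frac rn(m+1),\qquad\delta(0)=\frac1n,
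\]
as in the all-to-all case \cite[Theorem~2]{source}. Hence $\delta\le1/n$. Replacing $m$ in this equation by an approximation $\hat m$ of error $\eps/2$ gives a solution $\hat\delta$ of error at most $\eps/(4n)$. So $\hat m-\hat\delta$ is a model of dimension $k+1$ within $\eps$ of $y$. \qed

\section{Proofs for exact descriptions}

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

We restrict all operators to $\cS$. The nonzero $J_s$ are orthogonal elements of $\cS$, so $d_0\le\dim\cS$.

One of the three bracketed factors in \eqref{eq:y} can vanish only if $\det(\cG+r(c-\cP))=0$ for some $c\in\{1/n,0,1\}$. None of these polynomials in $r$ is zero. For $c=1/n$, the leading coefficient is nonzero. For $(c,r)=(0,-1)$ and $(c,r)=(1,1)$, the operator is positive definite because $\ker\cG=\R J$.

It remains to show that $J$ is a cyclic vector of $\cG-r\cP=\cH-2r$ for all but finitely many $r$. Suppose not. Cyclicity is the nonvanishing of a polynomial in $r$, so $J$ is not cyclic over the field $\R(r)$. The characteristic polynomial then factors as $\chi_1(z,r)\chi_2(z,r)$, where $\chi_1$ is the minimal polynomial of $J$ and $\chi_2$ has positive degree in $z$. Both are monic in $z$, and by Gauss's lemma their coefficients are polynomials in $r$.

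For real $r$, every root $\theta$ of $\chi_2(\cdot,r)$ has an eigenvector orthogonal to $J$. This is clear if $J$ is orthogonal to the eigenspace. Otherwise $\theta$ is also a root of $\chi_1(\cdot,r)$, and the eigenspace has dimension at least two.

We claim that these roots stay bounded as $r\to\infty$. If not, there are $r_k\to\infty$, $|\theta_k|\to\infty$ and unit matrices $M_k\perp J$ with
\[
(1-\cP)\cG M_k=\theta_k(1-\cP)M_k,\qquad\cP\cG M_k=(\theta_k+r_k)\cP M_k.
\]
The first equation gives $(1-\cP)M_k\to0$. A subsequence of $M_k$ thus tends to some $\diag(u)\in\cS$, with $u\ne0$ and $\sum_iu_i=0$. By the second equation, $u$ is an eigenvector of $K$. This contradicts Assumption~\ref{as:K}.

The coefficients of $\chi_2$ are therefore bounded as $r\to\infty$, hence constant. So one number $\theta$ is an eigenvalue of $\cG-r\cP$ for every $r$, with an eigenvector $M(r)$. By self-adjointness,
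\[
(r-r')\langle\cP M(r),\cP M(r')\rangle=0.
\]
The diagonal matrices have dimension $n$, so $\cP M(r)=0$ for some $r$. This $M(r)$ is an eigenvector of $\cG$, contradicting Assumption~\ref{as:G}. \qed

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

Assumption~\ref{as:G} holds on a path with any positive rates. Indeed, suppose that an eigenvector $M$ vanishes whenever $|i-j|\le k$, where $k\ge0$. Equation \eqref{eq:diag} or \eqref{eq:off} at $(i,i+k)$ gives
\[
w_{i-1,i}M_{i-1,i+k}+w_{i+k,i+k+1}M_{i,i+k+1}=0,
\]
where the first term is absent for $i=1$. By induction on $i$ and then on $k$, a zero diagonal implies $M=0$.

For Assumption~\ref{as:K} on a path, suppose that $Ku=\kappa u$, $u\ne0$ and $\sum_iu_i=0$. As $K$ is tridiagonal with nonzero off-diagonal entries, $u_1$ and $u_n$ are nonzero. Let $D_i=\sum_jw_{ij}$. Since $\sum_i(Ku)_i=2\sum_iD_iu_i$,
\begin{equation}\label{eq:sum}
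\sum_i(D_i-2)u_i=0.
\end{equation}

(i) Let $\cS$ consist of the matrices invariant under reversal of the path. Its dimension is $\frac12\big(n(n+1)/2+\lceil n/2\rceil\big)=\lfloor(n+1)^2/4\rfloor$. The two end edges have rate $3/2$ and the others rate $1$. For $u$ invariant under reversal, \eqref{eq:sum} gives $u_2=u_1$, and the first row of $K$ gives $\kappa=3$. But $K=2\diag(D)+L$, with all $D_i\ge3/2$ and $D_2>3/2$. Hence $u^\top Ku>3\|u\|^2$, a contradiction.

(ii) Let $\cS$ contain all symmetric matrices, and put the loop at vertex $1$. The rates are $1,\dots,1,3/2$. Normalize $u_n=1$ and let $p=u_{n-1}$. The last row of $K$, equation \eqref{eq:sum} and the first row give
\[
\kappa=\tfrac32(3-p),\qquad u_1=\tfrac12(p-1),\qquad u_2=\tfrac34(p-1)^2.
\]
Set $v_i=u_i$ for $i<n$, and $v_n=\frac32(1-p)$. The other rows read
\[
v_{i-1}+v_{i+1}=\tfrac32(1+p)v_i,\qquad2\le i\le n-1.
\]
Hence $v_i^2+v_{i+1}^2-\frac32(1+p)v_iv_{i+1}$ does not depend on $i$. Comparing $i=1$ with $i=n-1$ yields
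\[
\tfrac18(p-1)^2(11-9p)=p^2+\tfrac94(1-p)^2-\tfrac94p(1-p^2),
\]
that is, $(3p-1)(9p-7)(p+1)=0$.

If $p\in\{1/3,7/9\}$, then $v_1<0<v_2$ and the coefficient of the recurrence is at least $2$. So $v_2,\dots,v_n$ are positive, and $\sum_iu_i>u_1+u_n>0$, a contradiction. If $p=-1$, then $v$ repeats $(-1,3,1,-3)$, and $v_{n-1}=-1$ forces $n\equiv2\pmod4$.

(iii) Let $\cS$ consist of the matrices invariant under permutations within each part, so that $\dim\cS=5$. All edges have the same rate $w$. A zero-sum vector that is constant on each part is proportional to $(b,-a)$. Its image under $K$ is $w(b(3b+a),-a(b+3a))$, so it is not an eigenvector.

For an eigenvector of $\cG$ in $\cS$ with zero diagonal, \eqref{eq:diag} shows that the entries between the parts vanish. Let $\alpha_1,\alpha_2$ be its off-diagonal entries within the parts. Then \eqref{eq:off} gives
\[
\theta\alpha_1=wb\,\alpha_1,\qquad\theta\alpha_2=wa\,\alpha_2,\qquad(a-1)\alpha_1+(b-1)\alpha_2=0.
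\]
As $2\le a<b$, both $\alpha_1$ and $\alpha_2$ vanish. \qed

\section{Approximation by exponentials}\label{app:approx}

\subsection{Proof of Proposition~\ref{prop:upper}}

We may suppose that the support of $\tilde\nu$ has more than $k+1$ points. Let $\Omega(s)=\prod_i(s+p_i)^2$. Gaussian quadrature for $d\tilde\nu/\Omega$ gives a positive measure $\hat\nu$ with $k+1$ atoms in $[a,b]$ that integrates every $P/\Omega$ with $\deg P\le2k$ as $\tilde\nu$ does. In particular, $\int B^2d\hat\nu=\int B^2d\tilde\nu$.

Fix $t\ge0$. Let $P$, of degree at most $2k$, interpolate $\Omega(z)e^{-zt}$ at $a,p_1,p_1,\dots,p_k,p_k$, counted with multiplicity. Hermite's formula gives
\[
e^{-st}-\frac{P(s)}{\Omega(s)}=\frac{(s-a)B(s)^2}{2\pi\mathrm i}\oint\frac{e^{-zt}\,dz}{(z-a)(z-s)B(z)^2}.
\]
We integrate around a large half-disc in the right half-plane. The contribution of the arc tends to zero, and $|B|=1$ on the imaginary axis. For $s\in[a,b]$, the absolute value of the right-hand side is thus at most
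\[
\frac{sB(s)^2}{\pi}\int_0^\infty\frac{d\xi}{\max(a,\xi)\max(s,\xi)}=\frac{2+\log(s/a)}{\pi}B(s)^2.
\]
Integrating against $\tilde\nu$ and $\hat\nu$ and adding the two errors concludes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Suppose that a model $\hat y$ of dimension at most $k-2$ is within $\eps$ of $y$. It is then bounded, and within $\eps+1/n$ of $m$. Let $R_i(z)=p_iB(z)/(z-p_i)$. For $\gamma\in\R^k$, the function $R=\sum_i\gamma_iR_i$ is the Laplace transform of a real combination $\psi$ of the $e^{-p_it}$.

The shifts of $\hat y$ span at most $k-1$ dimensions. We can thus choose $\gamma\ne0$ such that $\int_0^\infty\hat y(t+\tau)\psi(t)\,dt=0$ for all $\tau\ge0$. Normalize it so that $\gamma_j=\max_i|\gamma_i|=1$ for some $j$. By \eqref{eq:m},
\begin{equation}\label{eq:dual}
\int R^2d\nu\le\iint m(t+\tau)\psi(t)\psi(\tau)\,dt\,d\tau\le(\eps+1/n)\|\psi\|_1^2.
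\end{equation}

We bound $\|\psi\|_1$ by a standard argument, see \cite{GCP}. The operator on $L^2(0,\infty)$ with kernel $\psi(t+\tau)$ is self-adjoint and has rank at most $k$. Its norm is at most $k$ by Plancherel's theorem, since $|R|\le k$ on the imaginary axis. Hence $\psi(t+\tau)=\sum_{i\le k}\sigma_iv_i(t)v_i(\tau)$, with continuous orthonormal $v_i$ and $|\sigma_i|\le k$. Setting $\tau=t$ and integrating gives $\|\psi\|_1\le2k^2$.

For $s\in U_j$ and $i\ne j$,
\[
\frac{|R_i(s)|}{|R_j(s)|}=\frac{|s/p_j-1|}{|s/p_i-1|}\le\frac{2\eta}{h/3}=\frac1{2k},
\]
so $|R(s)|\ge|R_j(s)|/2$. Moreover, $|s-p_i|/(s+p_i)=\tanh(\frac12|\log(s/p_i)|)$, and $|\log(s/p_i)|\ge(1-\eta/h)|\log(p_j/p_i)|$. The concavity of $\tanh$ yields
\[
|R(s)|\ge\frac{(1-\eta/h)^k}{2(1+e^\eta)}B_j\ge\frac{B_j}5.
\]
Then \eqref{eq:dual} gives $\nu(U_j)B_j^2\le100k^4(\eps+1/n)$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:nodes}}

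Let $\phi(u)=-2\log\tanh(|u|/2)=4\sum_{q\text{ odd}}e^{-q|u|}/q$. This function decreases with $|u|$, has integral $\pi^2$, and has a finite first absolute moment. Since $\beta$ is $\pi^{-2}$-Lipschitz,
\[
(\phi*\beta)(u)=\Lambda-V(u)+O(1)\qquad\text{on }[-2\Lambda,\Lambda].
\]
For $i\ne j$, consider the cell adjacent to $u_i$ on the side of $u_j$. On that cell, $\phi(u-u_j)\ge\phi(u_i-u_j)$. Integrating against $\beta$ and summing gives
\[
-\log B_j^2=\sum_{i\ne j}\phi(u_i-u_j)\le(\phi*\beta)(u_j),
\]
which is the first claim.

For the second, let $\tilde\phi=\min(\phi,\phi(1/\Lambda))$ on $[-\log\Lambda,\log\Lambda]$, and $\tilde\phi=0$ elsewhere. Then $\max\tilde\phi=O(\log\Lambda)$ and $\|\phi-\tilde\phi\|_1=O(1/\Lambda)$. Set aside one cell containing $u$. Every other cell contributes to $(\tilde\phi*\beta)(u)$ at most $\tilde\phi(u-u_j)$, where $u_j$ is its endpoint nearest to $u$. As $\beta\le\Lambda$,
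\[
\sum_j\tilde\phi(u-u_j)\ge(\tilde\phi*\beta)(u)-\max\tilde\phi\ge\Lambda-V(u)-O(\log\Lambda).
\]
Taking exponentials concludes the proof. \qed

\section{Spectrum of uniform gossip}\label{app:spectrum}

\subsection{Proof of Lemma~\ref{lem:tails}}

The second bound follows from Markov's inequality, because
\[
\int s\,d\nu=\int(s-r)\,d\mu=\frac1n\langle I,\cG I\rangle=\frac1n\sum_{i<j}w_{ij}\le1.
\]
For the first, let $0=\theta_0<\theta_1\le\dots\le\theta_{n-1}$ be the eigenvalues of $L$. We show that
\begin{equation}\label{eq:eig}
\theta_k\ge\frac{k^2}{80n^2}.
\end{equation}
The argument adapts that of Lyons and Oveis Gharan \cite{LO} for regular graphs.

The projection on the eigenvectors for $\theta_1,\dots,\theta_k$ has trace $k$, so it has a diagonal entry at least $k/n$, at some vertex $v$. Its normalized column $f$ satisfies $\|f\|=1$, $\sum_if_i=0$, $f^\top Lf\le\theta_k$ and $h:=f_v\ge\sqrt{k/n}$. The set $S=\{i:f_i>h/2\}$ omits some vertex, and $|S|\le4/h^2$.

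Take a shortest path $v=v_0,\dots,v_p$ to a vertex having a neighbor outside $S$. For $i<p$, all neighbors of $v_i$ are in $S$, so the path stays in $S$. A vertex is adjacent to at most three vertices of a shortest path, so $\sum_{i<p}\deg v_i\le3|S|$. If $v_p$ has $b\ge1$ neighbors outside $S$, then $(\deg v_p)/b\le1+|S|\le2|S|$. Using $w_{ij}\ge1/\deg i$ and the Cauchy--Schwarz inequality,
\[
f^\top Lf\ge\sum_{i<p}\frac{(f_{v_i}-f_{v_{i+1}})^2}{\deg v_i}+\frac{b\,(f_{v_p}-h/2)^2}{\deg v_p}\ge\frac{(h/2)^2}{5|S|}\ge\frac{h^4}{80}.
\]
This proves \eqref{eq:eig}.

Now $\cH\succeq\cL$ implies $(a+\cH)^{-1}\preceq(a+\cL)^{-1}$, and $(a+\cL)^{-1}I=(aI+L/2)^{-1}$. Comparing the sum below with an integral, we obtain
\[
\mu([0,a])\le2a\int\frac{d\mu(s)}{a+s}\le\frac2n\sum_k\frac{a}{a+\theta_k/2}\le\frac2n+40\sqrt a.
\]
The second smallest eigenvalue of $\cH$ is at least that of $\cL$, which is $\theta_1/4\ge1/(320n^2)$. Hence $\nu'((0,a])=0$ unless $a\ge1/(320n^2)$, in which case $2/n\le36\sqrt a$. \qed

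\subsection{Proof of Lemma~\ref{lem:examples}}\label{app:examples}

Let $X(t)=e^{-t\cH}I$ and $g(t)=\frac1n\tr X(t)=\int e^{-st}d\mu(s)$. By the continuity theorem for Laplace transforms, it suffices in (i) and (ii) to find the pointwise limit of $g$. The matrix $X$ is the second moment of the system in which newcomers have value $0$. Every event then applies an orthogonal projection to $x$, so $0\preceq X\preceq I$.

(i) On the cycle, all edges have rate $1$, and $X_{ij}=c_k$ depends only on the distance $k$ between $i$ and $j$. Away from the largest distance, \eqref{eq:diag} and \eqref{eq:off} give
\[
\dot c_0=c_1-c_0,\quad\dot c_1=\tfrac12(c_0-c_1)+c_2-c_1,\quad\dot c_k=c_{k-1}-2c_k+c_{k+1}\ \ (k\ge2).
\]
Thus $g=c_0$ is the return probability of a birth-death chain with bounded rates. As $n\to\infty$, it tends to that of the corresponding chain on the nonnegative integers.

For this chain, take Laplace transforms at $z>0$ and write $z+2=q+1/q$ with $0<q<1$. Boundedness gives $\hat c_k=q^{k-1}\hat c_1$ for $k\ge1$. The first two equations then yield $\hat c_1=q\hat c_0/(2-q)$ and
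\[
\hat c_0(z)=\frac{q(2-q)}{(1-q)(2-q+q^2)}.
\]
This is the Stieltjes transform of the limit measure. As $z$ tends to $-s$ from the upper half-plane, with $s=2-2\cos\alpha$ and $0<\alpha<\pi$, we have $q\to e^{-\mathrm i\alpha}$. By Stieltjes inversion, the density is $-\frac1\pi\operatorname{Im}\hat c_0$. As $s\to0$, it is asymptotic to $1/(2\pi\alpha)$, hence to $1/(2\pi\sqrt s)$.

(ii) Let the parts have sizes $n_1,n_2$ with $n_2/n_1\to b\ge1$. By symmetry, $X$ has diagonal entries $v_1,v_2$ on the two parts, and a common entry between them. The latter is at most $1/\sqrt{n_1n_2}$ in absolute value, since $0\preceq X\preceq I$. In the limit, \eqref{eq:diag} gives
\[
\dot v_1=-\tfrac{b+1}4(3v_1-v_2)-rv_1,\qquad\dot v_2=-\tfrac{b+1}{4b}(3v_2-v_1)-rv_2.
\]
Hence $g(t)\to e^{-rt}\xi^\top e^{-tF}\xi$, where
\[
F=\frac{b+1}4\begin{pmatrix}3&-b^{-1/2}\\-b^{-1/2}&3/b\end{pmatrix},\qquad\xi=\frac1{\sqrt{b+1}}\begin{pmatrix}1\\\sqrt b\end{pmatrix}.
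\]
As $b\to\infty$, the larger eigenvalue of $F$ is asymptotic to $3b/4$, with eigenvector $\big(1,-(1+o(1))/(3\sqrt b)\big)$. The limit measure thus has an atom at a point $s\sim3b/4$, of mass asymptotic to $4/(9b)\sim1/(3s)$. This point depends continuously on $b$, so it takes every sufficiently large value.

(iii) Adding an edge changes only the call probabilities of its two endpoints, so the new rates satisfy $\sum_{i<j}|w_{ij}-w'_{ij}|\le4$. With primes denoting the new system, Duhamel's formula gives
\[
g(t)-g'(t)=-\frac1n\int_0^t\big\langle X(t-\tau),(\cG-\cG')X'(\tau)\big\rangle\,d\tau.
\]
For $Q=Q_{ij}$, the matrix $X'-(I-Q)X'(I-Q)=QX'+(I-Q)X'Q$ is a sum of two matrices of rank at most one and norm at most one. The integrand is therefore at most $8$ in absolute value. \qed

\begin{thebibliography}{99}

\bibitem{source} C.~Monnoyer de Galland, S.~Martin, B.~Gerencs\'er and J.~M.~Hendrickx. Evolution of descriptors in open multi-agent systems for gossip interactions and beyond. arXiv:2009.02970.

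\bibitem{HM} J.~M.~Hendrickx and S.~Martin. Open multi-agent systems: Gossiping with random arrivals and departures. \emph{IEEE Conference on Decision and Control}, 2017.

\bibitem{Boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar and D.~Shah. Randomized gossip algorithms. \emph{IEEE Transactions on Information Theory}, 52, 2006.

\bibitem{AL} D.~Aldous and D.~Lanoue. A lecture on the averaging process. \emph{Probability Surveys}, 9:90--102, 2012.

\bibitem{ANS} D.~Alistarh, G.~Nadiradze and A.~Sabour. Dynamic averaging load balancing on cycles. arXiv:2003.09297.

\bibitem{MH} C.~Monnoyer de Galland and J.~M.~Hendrickx. Fundamental performance limitations for average consensus in open multi-agent systems. arXiv:2004.06533.

\bibitem{VH} R.~Vizuete and J.~M.~Hendrickx. Consensus on open multi-agent systems over graphs sampled from graphons. arXiv:2503.24025.

\bibitem{CST} X.~Cheng, J.~M.~A.~Scherpen and H.~L.~Trentelman. Reduced-order modeling of large-scale network systems. arXiv:2102.00986.

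\bibitem{GR} D.~Goldin and J.~Raisch. On the weight controllability of consensus algorithms. \emph{European Control Conference}, 2013.

\bibitem{BH} D.~Braess and W.~Hackbusch. Approximation of $1/x$ by exponential sums in $[1,\infty)$. \emph{IMA Journal of Numerical Analysis}, 25, 2005.

\bibitem{Koyama} Y.~M.~Koyama. Exponential sum approximations of finite completely monotonic functions. arXiv:2301.08931.

\bibitem{TNW} L.~N.~Trefethen, Y.~Nakatsukasa and J.~A.~C.~Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. \emph{Numerische Mathematik}, 147:227--254, 2021.

\bibitem{Sharp} Sharp Gaussian approximation on the line. Preprint, arXiv:2612.31705, 2026.

\bibitem{GCP} K.~Glover, R.~F.~Curtain and J.~R.~Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. \emph{SIAM Journal on Control and Optimization}, 26, 1988.

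\bibitem{LO} R.~Lyons and S.~Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. arXiv:1211.0589.

\end{thebibliography}

\end{document}
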